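\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,parskip,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\CLSI}{C_{\mathsf{LSI}}}
\newcommand{\sep}{\,\|\,}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Ent}{\mathsf{Ent}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\be}{\mathbf{e}}

\title{A Short Convergence Proof for Discretized\\ Mirror Mean-Field Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

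\begin{abstract}
The mirror mean-field Langevin dynamics (MMFLD) of Gu and Kim is an interacting diffusion for entropy-regularized optimization over probability measures on a convex set. Their main theorem bounds the objective gap of its time and particle discretization, uniformly in time, through a conditional Fokker--Planck equation. We give a short proof that never differentiates the law of the algorithm. Girsanov's theorem measures the cost of freezing the drift, hypercontractivity of the exact diffusion keeps these costs from accumulating, and a three-line entropy inequality joins the two. We also observe that the original hypotheses force the discretization constant to be infinite. The same argument gives a finite bound, of the order of the step size, for smooth objectives and strongly convex mirror maps.
\end{abstract}

\section{Introduction}
This paper concerns particle algorithms for minimizing
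\begin{equation}\label{eq:L}
\cL(\mu):=F(\mu)+\lambda\Ent(\mu)
\end{equation}
over probability measures on a convex set $\cX\subseteq\R^d$. Here $F$ is a convex functional, $\lambda>0$, and $\Ent(\mu)=\int\log\frac{d\mu}{dx}\,d\mu$. A typical instance is the training of a wide two-layer network with constrained weights.

Without the constraint, the mean-field Langevin dynamics (MFLD) converges linearly under a log-Sobolev inequality (LSI) \cite{NWS,Chizat}, and the error of its particle approximation is bounded uniformly in time \cite{CRW,SWN,Nitanda}. With the constraint but for linear $F$, one can use the mirror Langevin dynamics (MLD), which diffuses in the dual coordinates of a mirror map \cite{ZPFP,Chewi20,AC,Jiang}.

Gu and Kim \cite{GK} combined the two into the MMFLD. Their main result \cite[Theorem 4.2]{GK} says that the law $\mu_k^{(N)}$ of $N$ particles after $k$ steps of size $\eta$ satisfies
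\begin{equation}\label{eq:goal}
\frac1N\cL^{(N)}(\mu_k^{(N)})-\cL(\mu_*)\le
e^{-\CLSI\lambda\eta k}\,\frac{\cL^{(N)}(\mu_0^{(N)})-\cL^{(N)}(\mu_*^{(N)})}{N}
+\frac{LR^2}{2N}+\frac{\delta}{2\CLSI\lambda}.
\end{equation}
Here $\cL^{(N)}$ is the $N$-particle objective, $\mu_*$ and $\mu_*^{(N)}$ are the minimizers of $\cL$ and $\cL^{(N)}$, and $\delta$ is an explicit discretization error. Their proof, the only one we know of, first rewrites the algorithm as a weighted diffusion in primal coordinates. It then derives a Fokker--Planck equation by conditioning, differentiates the objective, and integrates by parts. It also calls on an entropy sandwich, a probabilistic comparison of Hessians, and a propagation of chaos theorem adapted from \cite{Nitanda}. Appendix \ref{app:related} discusses earlier work, including the sources of the ideas used here.

\subsection{Contributions}
We prove \eqref{eq:goal} in three steps, using no lemma of \cite{GK}.
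\begin{enumerate}
\item An error in the drift costs a bounded amount of relative entropy, however long the dynamics runs (Proposition \ref{prop:stable}). This follows from a perturbed form of a duality argument of Salez \cite{Salez}, and it replaces the primal dynamics and all of the PDE analysis.
\item The particle error is the variance of a sample mean (Lemma \ref{lem:chaos}).
\item The drift error of the algorithm is bounded by measuring the noise against its own covariance matrix (Theorem \ref{thm:main}). No concentration inequality is needed.
\end{enumerate}
The main outside inputs are the Donsker--Varadhan formula and the theorems of Girsanov and Gross. None of them concerns discretization or particle systems.

Two points about the statement should be made at once. First, our computation gives $4M_2^2$ where \cite{GK} has $M_2^4$, with $M_2$ an upper bound on smoothness. This is at least as strong when $M_2\ge2$, which can always be arranged by enlarging $M_2$. Second, the printed inequality holds for $M_2<2$ as well, but for a degenerate reason: the hypotheses of \cite{GK} force a factor $M$ in $\delta$ to be infinite (Proposition \ref{prop:degenerate}). The three steps make no use of this degeneracy. Changing only the third, we obtain \eqref{eq:goal} with a finite $\delta=O(\eta)$ under hypotheses that can be met on a bounded domain (Theorem \ref{thm:finite}).

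\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean norm, $\KL$ for relative entropy, and $\mathcal P_2(\cX)$ for the probability measures on $\cX$ with a finite second moment. Bold letters denote configurations $\bx=(x^1,\dots,x^N)$, and $\mu_\bx=\frac1N\sum_i\delta_{x^i}$. The gradient of the first variation of $F$ is abbreviated to $g_\mu:=\nabla\frac{\delta F(\mu)}{\delta\mu}$.

\section{Preliminaries}\label{sec:prelim}
We work in the setting of \cite{GK}. In particular, \eqref{eq:L} has a minimizer $\mu_*\in\mathcal P_2(\cX)$, the Gibbs measure below is normalizable, and the exact and discretized SDEs have unique, non-exploding solutions.

\subsection{The Finite-Particle Objective}
Put $V(\bx):=NF(\mu_\bx)$, so that $\nabla_{x^i}V(\bx)=g_{\mu_\bx}(x^i)$ \cite{Chizat}. For a law $\nu$ on $\cX^N$, let $\cL^{(N)}(\nu):=\int V\,d\nu+\lambda\Ent(\nu)$. We write $\pi=\mu_*^{(N)}\propto e^{-V/\lambda}$ for the Gibbs measure. Expanding $\log\frac{d\nu}{d\pi}$ gives
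\begin{equation}\label{eq:gibbs}
\cL^{(N)}(\nu)-\cL^{(N)}(\pi)=\lambda\KL(\nu\sep\pi).
\end{equation}
As usual, this identity defines $\cL^{(N)}(\nu)$ when its two terms are not separately finite.

\subsection{Mirror Langevin Dynamics}
We take $\cX$ to be open. Let $\phi\in C^3(\cX)$ be of Legendre type, with Hessian $H:=\nabla^2\phi\succ0$ and convex conjugate $\phi^*$. As in \cite{GK}, the mirror map $x\mapsto y=\nabla\phi(x)$ blows up at $\partial\cX$ and is a bijection onto $\R^d$. Its inverse is $\nabla\phi^*$, and $\nabla^2\phi^*(y)=H(x)^{-1}$. These maps act on configurations particle by particle, so $H(\bx)$ is block diagonal. The local dual norms are
\[
\|u\|_x^2:=\langle u,H(x)^{-1}u\rangle,\qquad \|\mathbf u\|_\bx^2:=\sum_{i=1}^N\|u^i\|_{x^i}^2 .
\]
The continuous-time MMFLD with $N$ particles is the MLD for the potential $V$. It is the case $\be=0$ of
\begin{equation}\label{eq:sde}
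\bX_t=\nabla\phi^*(\bY_t),\qquad
d\bY_t=\bigl(-\nabla V(\bX_t)+\be_t\bigr)\,dt+\sqrt{2\lambda H(\bX_t)}\,d\bB_t .
\end{equation}
Let $(P_s)_{s\ge0}$ be the transition kernels of $\bX$ when $\be=0$. By the chain rule $\nabla_\bx=H\nabla_{\mathbf y}$, their generator is
\[
\lambda\Tr(H\nabla_{\mathbf y}^2f)-\langle\nabla V,\nabla_{\mathbf y}f\rangle
=\lambda e^{V/\lambda}\,\nabla_\bx\cdot\bigl(e^{-V/\lambda}H^{-1}\nabla_\bx f\bigr).
\]
Thus $(P_s)$ is the $\pi$-symmetric semigroup with Dirichlet form $\mathcal E(f)=\lambda\int\|\nabla f\|_\bx^2\,d\pi$ and form core $C_c^\infty(\cX^N)$.

\begin{assumption}[Uniform-in-$N$ mirror LSI]\label{as:lsi}
There is $\CLSI>0$ such that every $f\in C_c^\infty(\cX^N)$ with $\int f^2d\pi=1$ satisfies $\int f^2\log f^2\,d\pi\le\frac2{\CLSI}\int\|\nabla f\|_\bx^2\,d\pi$.
\end{assumption}
This is \cite[Assumption 8]{GK}, evaluated at the measures $f^2\pi$.

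\section{Discretization Analysis for MMFLD}

\subsection{The Discretized MMFLD as a Perturbed Diffusion}
The discretized MMFLD freezes the gradient during each step and runs the diffusion exactly:
\begin{equation}\label{eq:alg}
d\bY_t=-\nabla V(\bX_{k\eta})\,dt+\sqrt{2\lambda H(\bX_t)}\,d\bB_t,\qquad k\eta\le t<(k+1)\eta .
\end{equation}
We set $\mu_k^{(N)}:=\Law(\bX_{k\eta})$. This is the process by which \cite[Section 4.1]{GK} characterizes its Algorithm 1, and the one analyzed there.\footnote{The pseudocode in \cite{GK} takes the gradient step first and diffuses afterwards. This agrees with \eqref{eq:alg} for quadratic $\phi$, but not in general. Our estimates, like those of \cite{GK}, concern \eqref{eq:alg}. For the split scheme, Theorem \ref{thm:main} holds by Proposition \ref{prop:degenerate}, and we claim no finite bound.} It has the form \eqref{eq:sde} with drift error
\begin{equation}\label{eq:error}
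\be_t=\nabla V(\bX_t)-\nabla V(\bX_{k\eta}).
\end{equation}
Only the size of this error matters.

\begin{proposition}[Stability under drift errors]\label{prop:stable}
Let Assumption \ref{as:lsi} hold. Let $\bX$ solve \eqref{eq:sde}, where $\be$ is progressively measurable and $\E\|\be_t\|_{\bX_t}^2\le\varepsilon^2$ for all $t$. Then $\nu_t:=\Law(\bX_t)$ satisfies, for all $T\ge0$,
\[
\KL(\nu_T\sep\pi)\le e^{-\CLSI\lambda T}\,\KL(\nu_0\sep\pi)+\frac{\varepsilon^2}{2\CLSI\lambda^2}.
\]
\end{proposition}
See Appendix \ref{app:stable} for the proof.

\subsection{Propagation of Chaos}
The objective is the empirical risk of a mean-field network. The following is \cite[Assumption 6]{GK}, with the $j$th training example absorbed into $\ell_j$ and $h_j$.

\begin{assumption}[Smooth loss]\label{as:loss}
$F(\mu)=\frac1n\sum_{j=1}^n\ell_j(\int h_j\,d\mu)$, where $h_j:\cX\to\R^m$ satisfies $\int\|h_j\|^2d\mu_*\le R^2$, and $\ell_j$ is convex with $\ell_j(b)\le\ell_j(a)+\langle\nabla\ell_j(a),b-a\rangle+\frac L2\|b-a\|^2$ for all $a,b$.
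\end{assumption}

The next bound, and its reduction to a variance, are due to Nitanda \cite{Nitanda}. To obtain it, it is enough to test the objective on a product measure.

\begin{lemma}\label{lem:chaos}
Under Assumption \ref{as:loss}, $\frac1N\cL^{(N)}(\pi)\le\cL(\mu_*)+\frac{LR^2}{2N}$.
\end{lemma}
\begin{proof}
Let $\bX\sim\mu_*^{\otimes N}$. The sample mean $b=\int h_j\,d\mu_\bX$ has expectation $a=\int h_j\,d\mu_*$, and $\E\|b-a\|^2\le R^2/N$. Hence $\E F(\mu_\bX)\le F(\mu_*)+\frac{LR^2}{2N}$. By \eqref{eq:gibbs},
$\frac1N\cL^{(N)}(\pi)\le\frac1N\cL^{(N)}(\mu_*^{\otimes N})=\E F(\mu_\bX)+\lambda\Ent(\mu_*)$.
\end{proof}

Now take $T=k\eta$ and $\varepsilon^2=N\delta$ in Proposition \ref{prop:stable}, multiply by $\lambda/N$, and use \eqref{eq:gibbs} and Lemma \ref{lem:chaos}. Under Assumptions \ref{as:lsi} and \ref{as:loss}, we find that
\begin{equation}\label{eq:reduction}
\text{\eqref{eq:goal} holds whenever the error \eqref{eq:error} satisfies}\quad \sup_{t\ge0}\E\|\be_t\|_{\bX_t}^2\le N\delta .
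\end{equation}

\subsection{Convergence Analysis under Self-Concordance}
The remaining hypotheses, Assumptions 5 and 7 of \cite{GK}, serve only to bound this second moment.

\begin{assumption}[Relative Lipschitz and smoothness]\label{as:rel}
There are $M_1,M_2>0$ such that, for all $\mu,\mu'\in\mathcal P_2(\cX)$ and $x,x'\in\cX$,
\[
\|g_\mu(x)\|_x\le M_1,\qquad
\|g_\mu(x)-g_{\mu'}(x')\|_{x'}\le M_2\bigl(\widetilde W_{2,\phi}(\mu,\mu')+\|\nabla\phi(x)-\nabla\phi(x')\|_{x'}\bigr).
\]
Here $\widetilde W_{2,\phi}^2(\mu,\mu')$ is the infimum of $\E\|\nabla\phi(X)-\nabla\phi(X')\|_{X'}^2$ over couplings of $X\sim\mu$ and $X'\sim\mu'$.
\end{assumption}

\begin{assumption}[Self-concordance]\label{as:sc}
There are $c_1\ge0$ and $c_2>0$ such that $H\succeq c_2I$ and
$|\nabla^3\phi^*(y)[u,u,u]|\le2c_1\langle u,\nabla^2\phi^*(y)u\rangle^{3/2}$ for all $y,u$.\footnote{The display in \cite[Assumption 7]{GK} mixes primal and dual arguments. We state the standard form, which is the one used in \cite[Lemma C.4]{GK}.}
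\end{assumption}

Following \cite{GK}, put $D:=\sup_{x,x'}\|\nabla\phi(x)-\nabla\phi(x')\|$ and $M:=\exp(2c_1D/\sqrt{c_2})$, with $M:=1$ if $c_1=0$.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:lsi}--\ref{as:sc}, the discretized MMFLD satisfies \eqref{eq:goal} for every $\eta>0$, every $k\ge0$ and every initial law, with $\delta$ equal to
\[
\bar\delta_\eta:=8\eta M_2^2M(\eta M_1^2+2\lambda d).
\]
It also satisfies \eqref{eq:goal} with $\delta$ equal to $\delta_\eta:=2\eta M_2^4M(\eta M_1^2+2\lambda d)$, which is \cite[Theorem 4.2]{GK}.
\end{theorem}
The proof is in Appendix \ref{app:main}. The form $\bar\delta_\eta$ is the one consistent with scaling. Replacing $(F,\lambda,\eta)$ by $(sF,s\lambda,\eta/s)$ leaves the law of the iterates unchanged. It multiplies every term of \eqref{eq:goal} by $s$ when $\delta=\bar\delta_\eta$, but multiplies the last term by $s^3$ when $\delta=\delta_\eta$. The calculation in \cite[Appendix C.7]{GK} also arrives at $\bar\delta_\eta$ if smoothness is applied once instead of twice, and a factor $2$ is restored both in squaring that bound and in the Gr\"onwall step.

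\subsection{Convergence Analysis without Self-Concordance}
Since the mirror map is onto $\R^d$, we have $D=\infty$, and so $M=\infty$ whenever $c_1>0$. Proposition \ref{prop:degenerate} rules out $c_1=0$ as well. To get a finite bound from \eqref{eq:reduction}, we replace Assumptions \ref{as:rel} and \ref{as:sc} by the usual smoothness condition for MFLD \cite{Nitanda}, restricted to $\cX$.

\begin{assumption}[Euclidean Lipschitz and smoothness]\label{as:euc}
There are $c_2,K_1,K_2>0$ such that $H\succeq c_2I$ and, for all $\mu,\mu'\in\mathcal P_2(\cX)$ and $x,x'\in\cX$,
\[
\|g_\mu(x)\|\le K_1,\qquad\|g_\mu(x)-g_{\mu'}(x')\|\le K_2\bigl(W_2(\mu,\mu')+\|x-x'\|\bigr),
\]
where $W_2$ is the $2$-Wasserstein distance.
\end{assumption}

\begin{theorem}\label{thm:finite}
Under Assumptions \ref{as:lsi}, \ref{as:loss} and \ref{as:euc}, the discretized MMFLD satisfies \eqref{eq:goal} for every $\eta>0$, every $k\ge0$ and every initial law, with
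\[
\delta=\frac{16\eta K_2^2}{c_2^2}\Bigl(\lambda d+\frac{\eta K_1^2}{c_2}\Bigr).
\]
\end{theorem}
The proof is in Appendix \ref{app:finite}. Proposition \ref{prop:example} checks all the hypotheses, uniformly in $N$, for a nonlinear objective on the cube.

\section{Conclusion}
The convergence of the discretized MMFLD reduces to one second moment of its drift error, and the reduction needs no regularity of the law of the iterates. This gives a short proof of the theorem of Gu and Kim, and a version with finite constants on constrained domains. We leave open whether Theorem \ref{thm:finite} extends to split schemes or to an inexact simulation of the diffusion.

\appendix

\section{Related Work}\label{app:related}
\paragraph{MLD and MFLD.} The proof in \cite{GK} descends from the interpolation method of Vempala and Wibisono \cite{VW}, through its mirror version by Jiang \cite{Jiang} and its particle version by Nitanda \cite{Nitanda}. Given enough regularity of the densities, that method also yields Proposition \ref{prop:stable}, so our contribution there is the proof. The deterministic comparison \eqref{eq:compare} comes from \cite{Jiang,GK}. Applying It\^o's formula to a Bregman divergence, as in Appendix \ref{app:finite}, follows Ahn and Chewi \cite{AC}. Chen, Chewi, Rakhlin and Zhang \cite{CCRZ} use Girsanov's theorem to build a rejection sampler for MLD, and note that a mirror LSI can fail even under relative strong convexity. Sufficient conditions for a mirror LSI are given in \cite{CKP}.

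\paragraph{Hypercontractivity and change of measure.} The link between hypercontractivity and entropy contraction goes back to Ahlswede and G\'acs \cite{AG}. The closest result to our Lemma \ref{lem:step} is that of Salez \cite{Salez}, who shows by duality that $\|P\|_{p\to q}\le1$ implies $\KL(\nu P\sep\pi)\le\frac pq\KL(\nu\sep\pi)$. We follow his argument with $p=2$, and replace his use of Jensen's inequality by a second entropy inequality to allow an inexact transition. Girsanov bounds for Langevin discretizations appear in \cite{DT}. They are combined with an LSI through a weak triangle inequality for R\'enyi divergences in \cite{CELSZ}. Another way of turning local errors into global KL bounds is developed in \cite{AltC}.

\section{Mirror LSI}\label{app:lsi}
The two results below show when the hypotheses can be met. Neither is used in deriving $\bar\delta_\eta$ or Theorem \ref{thm:finite}.

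\begin{proposition}\label{prop:degenerate}
Assumptions \ref{as:lsi}, \ref{as:rel} and \ref{as:sc} together force $M=\infty$.
\end{proposition}
\begin{proof}
Suppose $M<\infty$. By \eqref{eq:compare}, which uses only Assumption \ref{as:sc}, $H$ is bounded. Then $\nabla\phi$ is Lipschitz and cannot blow up at a boundary point, so $\cX=\R^d$. By Assumption \ref{as:rel}, $\nabla V$ is bounded, so the density of $\pi$ is at least $ae^{-b\|\bx\|}$ for some $a,b>0$. On the other hand, $H\succeq c_2I$ turns Assumption \ref{as:lsi} into a Euclidean LSI. By Herbst's theorem \cite[Proposition 5.4.1]{BGL}, $e^f$ is then $\pi$-integrable for every Lipschitz $f$. The choice $f(\bx)=b\|\bx\|$ gives a contradiction.
\end{proof}

\begin{proposition}\label{prop:example}
Let $\cX=(-1,1)^d$, $a\in\cX$, $\lambda>2$, and
\[
\phi(x)=\frac12\sum_{j=1}^d\bigl[(1+x_j)\log(1+x_j)+(1-x_j)\log(1-x_j)\bigr],\qquad
F(\mu)=\frac12\Bigl\|\int x\,d\mu-a\Bigr\|^2 .
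\]
For every $N$, Theorem \ref{thm:finite} applies with $c_2=K_2=L=1$, $K_1=2\sqrt d$, $R^2=d$ and $\CLSI=1-2/\lambda$.
\end{proposition}
\begin{proof}
Here $H(x)^{-1}=\operatorname{diag}(1-x_j^2)$ and $g_\mu=\int x\,d\mu-a$, so Assumptions \ref{as:loss} and \ref{as:euc} are immediate. A minimizer exists by compactness and lower semicontinuity. The SDEs do not explode, because $\phi^*(y)=\sum_j\log\cosh y_j$ tends to infinity with $\|y\|$ and has bounded It\^o drift along each particle.

For the LSI, regard each of the $dN$ coordinates as the height $z$ of a point on a unit sphere $\mathbb S^2$. Under surface measure, $z$ is uniform on $(-1,1)$. Its spherical gradient has squared length $1-z^2$, and its Hessian is $-z$ times the metric. Since $V$ is convex with partial derivatives bounded by $2$, its lift to $(\mathbb S^2)^{dN}$ has Hessian at least $-2$. The Ricci curvature is $1$. The Bakry--\'Emery criterion \cite[Proposition 5.7.1]{BGL} says that $\mathrm{Ric}+\mathrm{Hess}(V/\lambda)\succeq\rho>0$ implies an LSI with constant $\rho$, and here $\rho=1-2/\lambda$. For functions of the heights, this LSI is Assumption \ref{as:lsi}.
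\end{proof}

\section{Deferred Proofs}

\subsection{Classical tools}
\paragraph{Donsker--Varadhan formula \cite[Lemma 1.4.3]{DE}.} For probability measures $\rho,\sigma$,
\begin{equation}\label{eq:dv}
\KL(\rho\sep\sigma)=\sup\Bigl\{\int f\,d\rho:\ f\text{ bounded and measurable},\ \int e^f d\sigma\le1\Bigr\}.
\end{equation}

\paragraph{Gross's theorem \cite{Gross}, \cite[Theorem 5.2.3]{BGL}.} Suppose a $\pi$-symmetric Markov semigroup satisfies $\int f^2\log f^2\,d\pi\le\frac2\alpha\mathcal E(f)$ for all $f$ in a form core with $\int f^2d\pi=1$. Then
\begin{equation}\label{eq:gross}
\|P_sf\|_{L^q(\pi)}\le\|f\|_{L^2(\pi)}\quad\text{for all } f\in L^2(\pi),\qquad q=1+e^{2\alpha s}.
\end{equation}
Under Assumption \ref{as:lsi}, this applies with $\alpha=\CLSI\lambda$.

\paragraph{Girsanov's entropy bound.} Write $\nu\otimes P$ for the measure $\nu(d\bx)P(\bx,d\bx')$. A solution of \eqref{eq:sde} with marginals $\nu_t$ satisfies
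\begin{equation}\label{eq:girsanov}
\KL\bigl(\Law(\bX_t,\bX_{t+s})\sep\nu_t\otimes P_s\bigr)\le\frac1{4\lambda}\int_t^{t+s}\E\|\be_r\|_{\bX_r}^2\,dr .
\end{equation}
No exponential moment is needed, by the usual localization (cf.\ \cite{Lehec,Score}), which we recall. Assume the right side is finite, and put $v_r=(2\lambda H(\bX_r))^{-1/2}\be_r$ on $[t,t+s]$. Switch $\be$ off once $\int_t^r\|v\|^2$ reaches a level $b$. By Novikov's criterion, $d\mathbb Q=\exp(-\int v\cdot d\bB-\frac12\int\|v\|^2)\,d\mathbb P$ is then a probability measure. Under $\mathbb Q$, the modified process is the exact diffusion started from $\nu_t$, and $\KL(\mathbb P\sep\mathbb Q)=\frac12\E\int\|v\|^2$. Data processing gives \eqref{eq:girsanov} for the modified process, and lower semicontinuity of $\KL$ lets $b\to\infty$.

\subsection{Proof of Proposition \ref{prop:stable}}\label{app:stable}
\begin{lemma}[One inexact transition]\label{lem:step}
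Let $P$ be a Markov kernel with $\|Pf\|_{L^q(\pi)}\le\|f\|_{L^2(\pi)}$ for all $f$. For any joint law $\gamma$ with marginals $\nu$ and $\nu'$,
\[
\KL(\nu'\sep\pi)\le\frac2q\,\KL(\nu\sep\pi)+2\,\KL(\gamma\sep\nu\otimes P).
\]
\end{lemma}
\begin{proof}
Let $f$ be bounded with $\int e^fd\pi\le1$, and put $u:=\log P(e^{f/2})$, which is also bounded. Then $\int e^{qu}d\pi\le1$ by hypothesis, and $\int e^{f(\bx')/2-u(\bx)}\,d(\nu\otimes P)=1$ by the definition of $u$. Two applications of \eqref{eq:dv} give
\[
\int f\,d\nu'=\frac2q\int qu\,d\nu+2\int\Bigl(\frac{f(\bx')}2-u(\bx)\Bigr)d\gamma
\le\frac2q\,\KL(\nu\sep\pi)+2\,\KL(\gamma\sep\nu\otimes P).
\]
Take the supremum over $f$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stable}]
Let $\alpha=\CLSI\lambda$. Apply the lemma to $P=P_s$ and $\gamma=\Law(\bX_t,\bX_{t+s})$. By \eqref{eq:gross}, \eqref{eq:girsanov} and $1+e^{2\alpha s}\ge2e^{\alpha s}$,
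\[
\KL(\nu_{t+s}\sep\pi)\le e^{-\alpha s}\,\KL(\nu_t\sep\pi)+\frac{s\varepsilon^2}{2\lambda}.
\]
For $T>0$, take $s=T/J$ and iterate $J$ times:
\[
\KL(\nu_T\sep\pi)\le e^{-\alpha T}\,\KL(\nu_0\sep\pi)+\frac{\varepsilon^2}{2\lambda}\cdot\frac{s}{1-e^{-\alpha s}}.
\]
The last fraction tends to $1/\alpha$ as $J\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
We verify \eqref{eq:reduction} with $\delta=\bar\delta_\eta$, and may assume $M<\infty$.

A symmetric trilinear form on a Euclidean space attains its norm on the diagonal \cite[Appendix 1]{NN}. So Assumption \ref{as:sc} gives $|\nabla^3\phi^*(y)[u,u,v]|\le\frac{2c_1}{\sqrt{c_2}}\|v\|\,\langle u,\nabla^2\phi^*(y)u\rangle$. For $u\ne0$, the function $y\mapsto\log\langle u,\nabla^2\phi^*(y)u\rangle$ is therefore $\frac{2c_1}{\sqrt{c_2}}$-Lipschitz, and
\begin{equation}\label{eq:compare}
H(x')\preceq M\,H(x)\qquad\text{for all }x,x'\in\cX .
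\end{equation}
This is the only property of $M$ used in the estimate.

Shift time so that the current step begins at $0$, and let $0<t<\eta$. Matching particles by their labels shows that $\sqrt N\,\widetilde W_{2,\phi}(\mu_{\bX_0},\mu_{\bX_t})\le\|\bY_t-\bY_0\|_{\bX_t}$. By Assumption \ref{as:rel} and the triangle inequality in $\R^N$,
\begin{equation}\label{eq:lip}
\|\be_t\|_{\bX_t}\le2M_2\|\bY_t-\bY_0\|_{\bX_t}.
\end{equation}
Fix a particle and drop its index. Then $Y_t-Y_0=-tg+Z$, where $g=g_{\mu_{\bX_0}}(X_0)$ and $Z=\int_0^t\sqrt{2\lambda H(X_s)}\,dB_s$. By \eqref{eq:compare}, $\|g\|_{X_t}^2\le MM_1^2$. By It\^o's isometry and \eqref{eq:compare}, the matrix $\Sigma:=\E[ZZ^\top]$ satisfies
\[
0\prec\Sigma=2\lambda\int_0^t\E H(X_s)\,ds\preceq2\lambda tM\,H(x)\qquad\text{for every }x\in\cX .
\]
Inverting and taking $x=X_t$ gives
\[
\E\|Z\|_{X_t}^2\le2\lambda tM\,\E\langle Z,\Sigma^{-1}Z\rangle=2\lambda tMd .
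\]
Thus $\E\|Y_t-Y_0\|_{X_t}^2\le2\eta M(\eta M_1^2+2\lambda d)$. Summing over particles and using \eqref{eq:lip}, we get $\E\|\be_t\|_{\bX_t}^2\le N\bar\delta_\eta$. This proves the first claim.

The second claim follows because $\bar\delta_\eta\le\delta_\eta$. For $M_2\ge2$ this is the inequality $4M_2^2\le M_2^4$. For $M_2<2$ it holds because $\delta_\eta=\infty$, by Proposition \ref{prop:degenerate}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:finite}}\label{app:finite}
\begin{proof}
Again let the step begin at time $0$, and condition on $\bX_0$. Arguing as for \eqref{eq:lip},
\begin{equation}\label{eq:lip2}
\|\be_t\|_{\bX_t}^2\le\frac1{c_2}\|\be_t\|^2\le\frac{4K_2^2}{c_2}\|\bX_t-\bX_0\|^2 .
\end{equation}
Fix a particle, with frozen gradient $g$, and consider the Bregman divergence
\[
\psi_t:=\phi^*(Y_t)-\phi^*(Y_0)-\langle X_0,Y_t-Y_0\rangle
=\phi(X_0)-\phi(X_t)-\langle Y_t,X_0-X_t\rangle\ge\frac{c_2}2\|X_t-X_0\|^2 .
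\]
Since $\nabla^2\phi^*(Y_t)H(X_t)=I$, the It\^o drift of $\psi_t$ is $\lambda d-\langle g,X_t-X_0\rangle$. Let $\tau$ be the exit time of $Y$ from a ball around $Y_0$, and put $S:=\sup_{t\le\eta}\E\|X_{t\wedge\tau}-X_0\|^2<\infty$. Then
\[
\frac{c_2}2S\le\eta\lambda d+\eta K_1\sqrt S\le\eta\lambda d+\frac{\eta^2K_1^2}{c_2}+\frac{c_2}4S .
\]
Solve for $S$ and let the ball grow. Fatou's lemma gives $\E\|X_t-X_0\|^2\le\frac{4\eta}{c_2}(\lambda d+\eta K_1^2/c_2)$ for $t\le\eta$. Sum over particles, and apply \eqref{eq:lip2} and \eqref{eq:reduction}.
\end{proof}

\end{document}
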